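# Multi-weight Matrix Completion with Near-Oracle Error under Arbitrary Noise at the Order-Optimal Sampling Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace prior information is commonly brought into matrix completion through a weighted nuclear norm. The dual-certificate guarantees for this method exceed the error of an oracle that knows the true subspaces by a factor $\sqrt n$, whatever the weights. We remove this factor by changing how the weights enter the program.

Let $X$ be a fixed $n\times n$ matrix whose best rank-$r$ approximation $X_r$ has coherence $\eta$, and let $\varepsilon\in(0,1]$. Each entry is observed independently with probability $p\gtrsim\varepsilon^{-4}\eta r\log n/n$. We give a semidefinite program that uses all weight matrices at once, each priced by a prior estimate, and we feed its solution back as the next prior. With probability at least $0.99-n^{-10}$, simultaneously for all noise matrices $E$, $k$ rounds started from zero give

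$$\|\hat X_k-X\|_F^2\le(1+2\varepsilon)\Big(\|X-X_r\|_F^2+\frac1p\sum_{(i,j)\text{ observed}}E_{ij}^2\Big)+(\varepsilon/2)^k\|X\|_F^2 .$$

Nothing is assumed about the condition number or the noise level. For $p\le 1/2$ the leading constant $1$ cannot be improved. For fixed $\varepsilon$ the sampling rate has the order that is necessary even without noise. The main tool is a restricted isometry inequality for entry sampling, proved by a compression argument.

## I. Introduction

In noisy matrix completion, a matrix $X\in\mathbb R^{n\times n}$ that is close to rank $r$ must be estimated from $Y=\mathcal R_\Omega(X+E)$, where $E$ is noise and

$$\mathcal R_\Omega(Z)=\sum_{i,j=1}^n\frac{\xi_{ij}}{p_{ij}}Z_{ij}\,e_ie_j^\top. \tag{1}$$

The $\xi_{ij}$ are independent Bernoulli variables with means $p_{ij}$. We write $X=X_r+X_{r^+}$, where $X_r$ is a rank-$r$ truncated SVD with column space $\mathcal U$ and row space $\mathcal V$.

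Suppose that estimates $\tilde{\mathcal U},\tilde{\mathcal V}$ of these spaces are available, with orthonormal bases $\tilde U,\tilde V\in\mathbb R^{n\times r'}$ and $r'\ge r$. Ardakani, Rahmani and Daei [1] give each prior direction its own weight and solve

$$\min_Z\|Q_{\tilde{\mathcal U}}ZQ_{\tilde{\mathcal V}}\|_*\quad\text{s.t.}\quad\|Y-\mathcal R_\Omega(Z)\|_F\le e, \tag{2}$$

$$Q_{\tilde{\mathcal U}}=\tilde U\Lambda\tilde U^\top+P_{\tilde{\mathcal U}^\perp},\qquad Q_{\tilde{\mathcal V}}=\tilde V\Gamma\tilde V^\top+P_{\tilde{\mathcal V}^\perp}. \tag{3}$$

Here $\Lambda,\Gamma$ are diagonal with entries in $[0,1]$, and $e\ge\|\mathcal R_\Omega(E)\|_F$. For $p_{ij}=p$, the error bound given in [1]–[3] is

$$\|\hat X-X\|_F\lesssim\frac{\|X_{r^+}\|_*}{\sqrt p}+e\sqrt{pn}. \tag{4}$$

One aim of the weights in [1] is to lower the recovery error, yet neither the weights nor the quality of the prior appear in (4). An oracle that knows $\mathcal U$ and $\mathcal V$ has error of order $\|X_{r^+}\|_F+e\sqrt p$. The noise term in (4) is therefore too large by $\sqrt n$, a gap that goes back to Candès and Plan [4]. The residual term is too large by at least $p^{-1/2}$. This paper shows that weighting can close both gaps.

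### A. Contributions

All results below concern a fixed matrix and independently sampled entries. Under uniform sampling they require $p\gtrsim\varepsilon^{-4}\eta r\log n/n$. They also hold for sampling according to known upper bounds on the leverage scores. The noise and the prior may depend on the sample.

1. **Known principal angles.** A single convex program, whose weights are the sines of the principal angles, has nearly the oracle's squared error plus $\varepsilon$ times the energy of $X_r$ outside the prior subspaces (Theorem 1).
2. **Unknown angles, or no prior.** A second program needs no angles and contracts the error of any prior estimate, down to the oracle level. Iterating it gives the bound in the abstract (Theorem 2 and Corollary 1).
3. **A restricted isometry inequality.** Entry sampling preserves the Frobenius norm of every matrix, up to a small multiple of an explicit weighted norm (Theorem 3).

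Our programs are different from (2), and we claim no improvement of (4) for (2) itself.

### B. Prior Arts and Key Differences

Krahmer and Stöger [5] showed that a dimension factor is inherent in the geometry of the unweighted program. For suitable noise, there is a feasible matrix far from $X$ whose nuclear norm is no larger than that of $X$. Kelner, Li, Liu, Sidford and Tian [6] reduced the amplification from $\sqrt n$ to about $r^{1.5}$ with a different algorithm. Their noise is fixed before sampling, and they use $nr^{2+o(1)}$ entries of an incoherent matrix, up to logarithms.

Nonconvex methods also tolerate deterministic perturbations, at the price of extra polynomial factors in the rank or the condition number [7], [8]. Sharp rates are known for independent random noise when the rank and condition number are bounded [9]. Bounds based on spikiness, with or without subspace priors, contain a term that remains when the noise vanishes [10], [11].

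Without noise, order $\eta nr\log n$ entries are necessary [12]. Hariri [13] and Yan et al. [14] recently proved that this order suffices for nuclear norm minimization. Leveraged sampling was analyzed in [15]. To our knowledge, no earlier polynomial-time method has constant amplification of arbitrary noise with a sample size linear in $r$, for all condition numbers and noise levels.

Several ingredients come from earlier work. Maxima of diagonally weighted nuclear norms were studied by Foygel, Srebro and Salakhutdinov [16]. Using a solution as the next prior is the idea behind reweighting [17]. Christiano [18] used the entrywise strong convexity of the log-determinant in online learning. Our splitting of entries by magnitude follows Bourgain [19] and Haviv and Regev [20]. The union bound over short descriptions is sample compression [21], and uniform convexity was used to save logarithms in sampling bounds in [22]. The new elements are the penalty (9), inequality (11), and the encoding that proves it.

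### C. Outline and Notations

Section II reviews the setting. Section III states the results, Section IV shows their optimality, and Section V concludes. The main proofs are in the appendices.

Throughout, $n\ge2$. The $i$-th row of $Z$, written as a column vector, is $Z_i$. The orthogonal projection onto a subspace $\mathcal S$ is $P_{\mathcal S}$. We put

$$\langle F,G\rangle_\Omega=\sum_{i,j}\frac{\xi_{ij}}{p_{ij}}F_{ij}G_{ij},\qquad\|F\|_\Omega^2=\langle F,F\rangle_\Omega .$$

Thus $\mathbb E\|F\|_\Omega^2=\|F\|_F^2$ for fixed $F$. Under uniform sampling, $\|E\|_\Omega^2=p\|\mathcal R_\Omega(E)\|_F^2$.

## II. Multi-weight Nuclear Norm Minimization

**Definition 1.** Positive numbers $\alpha_i,\beta_j$ are *leverage bounds* for $X_r$ if

$$\|P_{\mathcal U}e_i\|_2^2\le\alpha_i,\qquad\|P_{\mathcal V}e_j\|_2^2\le\beta_j\qquad\text{for all }i,j.$$

The *coherence* $\eta$ is the smallest number for which $\alpha_i=\beta_j=\eta r/n$ are leverage bounds. The *principal angles* $\theta_u,\theta_v\in[0,\pi/2]^r$ are defined by choosing orthonormal bases of $\mathcal U,\tilde{\mathcal U},\mathcal V,\tilde{\mathcal V}$ with

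$$U^\top\tilde U=[\operatorname{diag}(\cos\theta_u)\ \ 0],\qquad V^\top\tilde V=[\operatorname{diag}(\cos\theta_v)\ \ 0].$$

These are the bases used in (3).

The guarantees in [1]–[3] assert (4) when $p\gtrsim\eta r\log^2n/n$, up to factors that depend on the weights, the angles and the coherence of $\mathcal U+\tilde{\mathcal U}$ and $\mathcal V+\tilde{\mathcal V}$. They also require an inequality relating the weights to the angles. We do not use these guarantees, and we impose no condition on the coherence or accuracy of the priors.

## III. Weighting for Near-Oracle Error

We keep the subspace weight on one side of the matrix and put the least favorable diagonal weight on the other.

**Definition 2.** For a positive vector $\alpha$, let

$$\|W\|_\alpha=\max\Big\{\|DW\|_*:\ D=\operatorname{diag}(d),\ \sum_i\alpha_id_i^2\le1\Big\}.$$

Fix $X$, known leverage bounds $\alpha,\beta$ for $X_r$, and $\varepsilon\in(0,1]$. We assume

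$$p_{ij}\ge\min\{1,\ C\varepsilon^{-4}(\alpha_i+\beta_j)\log n\}\quad\text{for all }i,j, \tag{5}$$

where $C$ is an absolute constant. For a convex penalty $\Phi$, consider

$$\min_Z\ \sum_{i,j}p_{ij}\big(\mathcal R_\Omega(Z)-Y\big)_{ij}^2+\lambda\Phi(Z),\qquad\lambda=\varepsilon/60. \tag{6}$$

The first term equals $\|Z-X-E\|_\Omega^2$. We compare the squared error with

$$\mathcal O=(1+\varepsilon)\big(\|X_{r^+}\|_F^2+\|E\|_\Omega^2\big)+\frac{\varepsilon}{100}\|X_{r^+}\|_\Omega^2. \tag{7}$$

**Theorem 1 (known angles).** *Assume (5). With probability at least $1-n^{-10}$, the following holds for all $E$ and all prior subspaces. In (3), take*

$$\Lambda=\operatorname{diag}(\sin\theta_u,1,\dots,1),\qquad\Gamma=\operatorname{diag}(\sin\theta_v,1,\dots,1),$$

*and let*

$$\Phi(Z)=2\|ZQ_{\tilde{\mathcal V}}\|_\alpha^2+2\|Z^\top Q_{\tilde{\mathcal U}}\|_\beta^2. \tag{8}$$

*Then every solution $\hat X$ of (6) satisfies*

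$$\|\hat X-X\|_F^2\le\mathcal O+\varepsilon\big(\|P_{\tilde{\mathcal U}^\perp}X_r\|_F^2+\|X_rP_{\tilde{\mathcal V}^\perp}\|_F^2\big).$$

*Proof.* See Appendix C.

The last term is at most $\varepsilon\|X\|^2\sum_i(\sin^2\theta_u(i)+\sin^2\theta_v(i))$. To remove it, one would like to reuse $\hat X$ as a prior, but its angles are unknown. We therefore use all weight matrices at once. Given a prior estimate $B$ of $X$, define

$$\Phi_B(Z)=\max_{0\preceq Q\preceq I}\big\{\|ZQ\|_\alpha^2-2\|BQ\|_F^2\big\}+\max_{0\preceq Q\preceq I}\big\{\|Z^\top Q\|_\beta^2-2\|B^\top Q\|_F^2\big\}. \tag{9}$$

A large weight is expensive on a direction where the prior is strong. The maxima include the unknown ideal weights $P_{\mathcal V^\perp}$ and $P_{\mathcal U^\perp}$, and these are cheap when $B$ is close to $X_r$.

**Theorem 2 (arbitrary prior).** *Assume (5). With probability at least $1-n^{-10}$, the following holds for all $E$ and all starting matrices $\hat X_0$. If $\hat X_{k+1}$ is any solution of (6) with $\Phi=\Phi_{\hat X_k}$, then for every $k\ge 0$,*

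$$\|\hat X_k-X\|_F^2\le\mathcal O+(\varepsilon/2)^k\|\hat X_0-X\|_F^2 .$$

*Proof.* See Appendix C.

**Corollary 1.** *Let $p_{ij}=p\ge2C\varepsilon^{-4}\eta r\log n/n$. Run the iteration from $\hat X_0=0$ with $\alpha_i=\beta_j=\varepsilon^4p/(2C\log n)$. With probability at least $0.99-n^{-10}$, for all $k$, all $E$ and all $e\ge\|\mathcal R_\Omega(E)\|_F$,*

$$\|\hat X_k-X\|_F^2\le(1+2\varepsilon)\big(\|X_{r^+}\|_F^2+pe^2\big)+(\varepsilon/2)^k\|X\|_F^2. \tag{10}$$

*If $X$ has rank $r$, the probability is at least $1-n^{-10}$.*

*Proof.* These $\alpha,\beta$ are leverage bounds and satisfy (5). By Markov's inequality, $\|X_{r^+}\|_\Omega^2\le100\|X_{r^+}\|_F^2$ with probability at least $0.99$. Apply Theorem 2. ∎

**Remark 1.** In Corollary 1 the method uses only the observations, $p$ and $\varepsilon$. It is not given the rank, the coherence or the noise level. The residual $X_{r^+}$ may be arbitrarily spiky.

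**Remark 2 (computation).** By Lemmas 1 and 2, program (6) is a semidefinite program of polynomial size for both penalties. The number of rounds is logarithmic in the desired accuracy. Inexact solutions are discussed at the end of Appendix C.

It is noted in [1] that the sampling operator lacks the restricted isometry property. Both theorems rest on the following substitute. Define the norm

$$\rho(H)=\big(\|H\|_F^2+\|HP_{\mathcal V^\perp}\|_\alpha^2+\|H^\top P_{\mathcal U^\perp}\|_\beta^2\big)^{1/2}.$$

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $\delta\in(0,1]$, let $N$ be a fixed matrix, and suppose that $p_{ij}\ge\min\{1,C_0\delta^{-4}(\alpha_i+\beta_j)\log n\}$ for all $i,j$. With probability at least $1-n^{-10}$, every $H\in\mathbb R^{n\times n}$ satisfies*

$$\big|\|H\|_\Omega-\|H\|_F\big|\le\delta\rho(H), \tag{11}$$

$$\big|\langle N,H\rangle_\Omega-\langle N,H\rangle\big|\le\delta\rho(H)\big(\|N\|_F+\|N\|_\Omega\big). \tag{12}$$

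*Proof.* See Appendix B.

**Remark 3.** If $Z$ is any matrix with the leverage bounds $\alpha,\beta$, Lemma 1(b) gives $\rho(Z-X_r)\le\sqrt3\|Z-X_r\|_F$. Sampling thus preserves the distances from $X_r$ to all such $Z$ within a factor $1\pm\sqrt3\delta$. This holds even when the difference $Z-X_r$ is concentrated on one row.

## IV. Optimality

For fixed $\varepsilon$, Corollary 1 needs an expected number $O(\eta nr\log n)$ of entries. This order is necessary in the worst case, even without noise [12, Theorem 1.7]. The leading constant in (10) is also optimal, even for an estimator that knows the true subspaces.

**Proposition 1.** *Let $M$ have rank $r$, coherence $\eta$, and zero last row and column. Let $p$ be as in Corollary 1, let $0<s\le1/2$, and let $0\le t<\sigma_r(M)/2$. Consider the four instances*

$$X=(1+\kappa s)M+\kappa't\,e_ne_n^\top,\qquad E=-\kappa sM,\qquad\kappa,\kappa'\in\{\pm1\}.$$

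*For every estimator, even one that knows $M,s,t$, one of these instances satisfies*

$$\|\hat X-X\|_F^2\ge(1-\varepsilon)\big(\|X_{r^+}\|_F^2+\|E\|_\Omega^2\big)$$

*with probability at least $(1-p)/4-n^{-10}$.*

*Proof.* If $\xi_{nn}=0$, the four instances give the same data. The average squared distance from any matrix to the four targets is at least $s^2\|M\|_F^2+t^2$, which equals $\|E\|_F^2+\|X_{r^+}\|_F^2$ in each instance. Hence some instance has at least this error with probability at least $(1-p)/4$.

Since $\rho(M)=\|M\|_F$, Theorem 3 with $\delta=\varepsilon/2$ gives $\|E\|_F^2\ge(1-\varepsilon)\|E\|_\Omega^2$ outside an event of probability $n^{-10}$. ∎

## V. Conclusion

Under independent sampling at the order-optimal rate, multi-weight penalties bring the error of matrix completion arbitrarily close to the worst-case error of the subspace oracle. The noise may be adversarial, and the prior can be generated by the method itself. The constants in the proof are large, and we have not optimized them or the factor $\varepsilon^{-4}$. It remains open whether a single convex program without a prior can achieve (10) without its last term.

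## Appendix A. Required Lemmas and Background

Throughout the appendices, $b_{ij}=\sqrt{\alpha_i+\beta_j}$.

### A. The Weighted Norms

**Lemma 1.**

*(a) $\|W\|_\alpha^2=\min\{\operatorname{Tr}S:\ \alpha_iS\succeq W_iW_i^\top\text{ for all }i\}$.*

*(b) If the columns of $W$ lie in a subspace $\mathcal S$ with $\|P_{\mathcal S}e_i\|_2^2\le\alpha_i$ for all $i$, then $\|W\|_\alpha\le\|W\|_F$.*

*(c) If $PP^\top\preceq QQ^\top$, then $\|WP\|_\alpha\le\|WQ\|_\alpha$.*

*Proof.* (a) The minimum is attained by compactness of the sublevel sets, and it equals the infimum over $S\succ0$. For such $S$ the constraints read $W_i^\top S^{-1}W_i\le\alpha_i$. They are convex and strictly feasible. Lagrange duality with multipliers $d_i^2$ gives the value

$$\sup_d\Big[\inf_{S\succ0}\operatorname{Tr}\big(S+S^{-1}W^\top D^2W\big)-\sum_i\alpha_id_i^2\Big]=\sup_d\Big[2\|DW\|_*-\sum_i\alpha_id_i^2\Big].$$

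Optimizing the scale of $d$ gives $\|W\|_\alpha^2$.

(b) We have $\|DW\|_*\le\|DP_{\mathcal S}\|_F\|W\|_F$ and $\|DP_{\mathcal S}\|_F^2\le\sum_i\alpha_id_i^2$.

(c) The quantity $\|DWP\|_*=\operatorname{Tr}\big[(DWPP^\top W^\top D)^{1/2}\big]$ is monotone in $PP^\top$. ∎

**Lemma 2.** *For all $Z$ and $B$,*

$$\max_{0\preceq Q\preceq I}\big\{\|ZQ\|_\alpha^2-2\|BQ\|_F^2\big\}=\min\Big\{\operatorname{Tr}S:\ S\succeq0,\ \begin{bmatrix}\alpha_i&Z_i^\top\\Z_i&2B^\top B+S\end{bmatrix}\succeq0\ \text{ for all }i\Big\}.$$

*Proof.* Let $\mathcal K=\{K:\alpha_iK\succeq Z_iZ_i^\top\text{ for all }i\}$. The right side equals

$$\inf_{K\in\mathcal K}\operatorname{Tr}(K-2B^\top B)_+=\inf_{K\in\mathcal K}\ \max_{0\preceq P\preceq I}\operatorname{Tr}\big(P(K-2B^\top B)\big).$$

Sion's minimax theorem allows us to exchange the two operations. The inner infimum is then a finite concave function of $P$, so its supremum is unchanged if we restrict to $P\succ0$. For $P=Q^2$ with $Q\succ0$, the substitution $K\mapsto QKQ$ and Lemma 1(a) give $\inf_{K\in\mathcal K}\operatorname{Tr}(PK)=\|ZQ\|_\alpha^2$. Continuity in $Q$ finishes the proof. ∎

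### B. A Scalar Deviation Bound

**Lemma 3.** *Suppose $p_{ij}\ge\min\{1,\ell b_{ij}^2\}$ for all $i,j$. Let $F,G$ be fixed matrices with $|G_{ij}|\le ub_{ij}$, and let $t\ge1$. With probability at least $1-4e^{-t}$,*

$$|\langle F,G\rangle_\Omega-\langle F,G\rangle|\le7u\sqrt{t/\ell}\,\big(\|F\|_\Omega+\|F\|_F\big).$$

*Proof.* Put $\zeta_{ij}=(\xi_{ij}/p_{ij}-1)F_{ij}G_{ij}$ and $\sigma^2=\mathbb E\|\zeta\|_F^2$. If $p_{ij}=1$, then $\zeta_{ij}=0$. Otherwise $G_{ij}^2\le u^2p_{ij}/\ell$. Hence

$$\sigma\le\frac u{\sqrt\ell}\|F\|_F,\qquad\|\zeta\|_F\le\frac u{\sqrt\ell}\big(\|F\|_\Omega+\|F\|_F\big).$$

Let $\zeta'$ be an independent copy of $\zeta$. The entries of $\zeta-\zeta'$ are independent and symmetric. Conditioning on their magnitudes, Hoeffding's inequality gives

$$\mathbb P\Big(\Big|\sum(\zeta_{ij}-\zeta'_{ij})\Big|>\sqrt{2t}\,\|\zeta-\zeta'\|_F\Big)\le2e^{-t}.$$

By the inequalities of Chebyshev and Markov, $|\sum\zeta'_{ij}|\le2\sigma$ and $\|\zeta'\|_F\le2\sigma$ both hold with probability at least $1/2$. By independence,

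$$\mathbb P\Big(\Big|\sum\zeta_{ij}\Big|>\sqrt{2t}\,(\|\zeta\|_F+2\sigma)+2\sigma\Big)\le4e^{-t}.$$

The claim follows because $3\sqrt2+2<7$. ∎

### C. Short Descriptions

The next lemma approximates a matrix at every scale with one budget for all scales together. This shared budget is the reason that (5) contains only one logarithm.

**Lemma 4.** *Let $0<\gamma\le1/6$. There are an alphabet of at most $n^6$ letters and a decoding rule, depending only on $\mathcal U,\mathcal V,\alpha,\beta,\gamma$, with the following property. For every $H$ with $\rho(H)\le1$, there are matrices $H^0,H^1,\dots$ and nonempty words $w_0,w_1,\dots$ such that $w_k$ decodes to the list $(H^0,\dots,H^k)$, and*

$$|H_{ij}|\le3b_{ij},\qquad|H_{ij}-H^k_{ij}|\le3\gamma2^{-k}b_{ij},\qquad\sum_{k\ge0}4^{-k}|w_k|\le400\gamma^{-2}. \tag{13}$$

*Here $|w|$ denotes the length of a word.*

*Proof.* See Appendix D.

## Appendix B. Proof of Theorem 3

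Let $\gamma=\delta/16$ and $\ell=28^2\cdot8000\,\gamma^{-4}\log n$. This fixes $C_0$.

**Step 1: the good event.** For a word $w$ that decodes to $(H^0,\dots,H^k)$, define recursively

$$I_l=\{(i,j):|H^l_{ij}|\ge2^{-l}b_{ij}\}\setminus(I_0\cup\dots\cup I_{l-1}),\qquad l\le k.$$

Write $F|_I$ for the matrix that agrees with $F$ on $I$ and vanishes elsewhere, and put $G^k=H^k|_{I_k}$. Call $w$ *admissible* if $|G^k_{ij}|\le4\cdot2^{-k}b_{ij}$ for all $i,j$. None of these objects depends on the sample.

For every admissible $w$, apply Lemma 3 twice, to $(F,G)=(G^k,G^k)$ and to $(F,G)=(N|_{I_k},G^k)$, with $u=4\cdot2^{-k}$ and $t=20|w|\log n$. The total failure probability is at most

$$\sum_{m\ge1}8n^{6m}n^{-20m}\le n^{-10}.$$

From now on, assume that all these inequalities hold.

**Step 2: entrywise relative approximation.** By homogeneity we may take $\rho(H)\le1$. Use the words of Lemma 4, and let $G=\sum_kG^k$. The summands have disjoint supports.

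Let $(i,j)\in I_k$. If $k\ge1$, then $|H^{k-1}_{ij}|<2^{1-k}b_{ij}$, so (13) and $3\gamma\le1/2$ give $|H_{ij}|\le3\cdot2^{-k}b_{ij}$. For $k=0$ this bound is part of (13). Therefore $|G^k_{ij}|\le4\cdot2^{-k}b_{ij}$, and every $w_k$ is admissible.

On $I_k$ we have $|G_{ij}|\ge2^{-k}b_{ij}$. If $(i,j)$ lies in no $I_k$, letting $k\to\infty$ in (13) shows that $H_{ij}=0=G_{ij}$. In both cases,

$$|H_{ij}-G_{ij}|\le3\gamma|G_{ij}|. \tag{14}$$

In particular, $\|G\|_F\le2\|H\|_F\le2$.

**Step 3: summing the scales.** Let $F$ be either $G$ or $N$. Step 1, the Cauchy–Schwarz inequality and (13) give

$$\begin{aligned}|\langle F,G\rangle_\Omega-\langle F,G\rangle|&\le\sum_k28\cdot2^{-k}\sqrt{\frac{20|w_k|\log n}{\ell}}\,\big(\|F|_{I_k}\|_\Omega+\|F|_{I_k}\|_F\big)\\&\le\frac{28}{\gamma}\sqrt{\frac{8000\log n}{\ell}}\,\big(\|F\|_\Omega+\|F\|_F\big)=\gamma\big(\|F\|_\Omega+\|F\|_F\big).\end{aligned}$$

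For $F=G$ this says $|\|G\|_\Omega-\|G\|_F|\le\gamma$, so $\|G\|_\Omega\le3$. By (14), $\|H-G\|_\Omega\le9\gamma$ and $\|H-G\|_F\le6\gamma$. Hence $|\|H\|_\Omega-\|H\|_F|\le16\gamma=\delta$, which is (11).

For $F=N$, the same bounds on $H-G$ give

$$|\langle N,H\rangle_\Omega-\langle N,H\rangle|\le10\gamma(\|N\|_\Omega+\|N\|_F),$$

which implies (12). ∎

## Appendix C. Proof of Theorems 1 and 2

Take $C=240^4C_0$. We work on the event of Theorem 3 with $\delta=\lambda/4=\varepsilon/240$ and $N=X_{r^+}$. This event does not involve the noise or the priors, and the rest of the proof is deterministic.

**Lemma 5.** *Let $\Phi$ be convex, and suppose that for some $\Delta$ and all $Z$,*

$$\|ZP_{\mathcal V^\perp}\|_\alpha^2+\|Z^\top P_{\mathcal U^\perp}\|_\beta^2\le\Phi(Z)-\Phi(X_r)+\Delta. \tag{15}$$

*Then every solution $\hat X$ of (6) satisfies*

$$(1-2\lambda)\|\hat X-X\|_F^2\le(1-18\lambda)\mathcal O+\lambda\big(\Delta-16\|N\|_F^2\big). \tag{16}$$

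*Proof.* Let $H=\hat X-X_r$, so that $\hat X-X=H-N$. Put $g=\rho(H)$ and $J=\Phi(\hat X)-\Phi(X_r)$. Compare $\hat X$ with $\hat X-tH$ in (6), use the convexity of $\Phi$, and let $t\downarrow0$. This gives

$$2\langle H-N-E,H\rangle_\Omega+\lambda J\le0.$$

Since $2\langle E,H\rangle_\Omega\le\|E\|_\Omega^2+\|H\|_\Omega^2$, we obtain

$$\|H\|_\Omega^2-2\langle N,H\rangle_\Omega+\lambda J\le\|E\|_\Omega^2. \tag{17}$$

By (11), (12) and $\|H\|_F\le g$,

$$\|H\|_\Omega^2\ge\|H\|_F^2-2\delta g^2,$$

$$2\langle N,H\rangle_\Omega\le2\langle N,H\rangle+2\delta g^2+\delta\big(\|N\|_F^2+\|N\|_\Omega^2\big).$$

Insert these in (17), add $\|N\|_F^2$ to both sides, and recall that $4\delta=\lambda$:

$$\|H-N\|_F^2\le\|N\|_F^2+\|E\|_\Omega^2+\frac\lambda4\big(\|N\|_F^2+\|N\|_\Omega^2\big)+\lambda(g^2-J).$$

Now $HP_{\mathcal V^\perp}=\hat XP_{\mathcal V^\perp}$ and $H^\top P_{\mathcal U^\perp}=\hat X^\top P_{\mathcal U^\perp}$. So (15) gives

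$$g^2-J\le\|H\|_F^2+\Delta\le2\|H-N\|_F^2+2\|N\|_F^2+\Delta.$$

Consequently,

$$(1-2\lambda)\|H-N\|_F^2\le(1+19\lambda)\|N\|_F^2+\|E\|_\Omega^2+\frac\lambda4\|N\|_\Omega^2+\lambda\big(\Delta-16\|N\|_F^2\big).$$

Because $\varepsilon=60\lambda\le1$, we have $(1-18\lambda)(1+\varepsilon)\ge1+19\lambda$ and $(1-18\lambda)\varepsilon/100\ge\lambda/4$. This proves (16). ∎

**Proof of Theorem 1.** Write $Q=Q_{\tilde{\mathcal V}}$, $P=P_{\tilde{\mathcal V}}$ and $P'=I-P$. The choice of weights gives $Q^2=PP_{\mathcal V^\perp}P+P'$. From $(P-P')P_{\mathcal V^\perp}(P-P')\succeq0$ we get

$$P_{\mathcal V^\perp}\preceq2\big(PP_{\mathcal V^\perp}P+P'P_{\mathcal V^\perp}P'\big)\preceq2Q^2.$$

By Lemma 1(c) and the same argument for columns, (15) holds with $\Delta=\Phi(X_r)$. Moreover,

$$V^\top Q^2V=\operatorname{diag}\big((1+\cos^2\theta_v)\sin^2\theta_v\big)\preceq2V^\top P'V.$$

By Lemma 1(b), $\|X_rQ\|_\alpha^2\le\|X_rQ\|_F^2\le2\|X_rP'\|_F^2$. Together with the column version, this yields

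$$\Delta\le4\big(\|P_{\tilde{\mathcal U}^\perp}X_r\|_F^2+\|X_rP_{\tilde{\mathcal V}^\perp}\|_F^2\big).$$

The theorem follows from (16), since $4\lambda/(1-2\lambda)\le\varepsilon$. ∎

**Proof of Theorem 2.** The function $\Phi_B$ is convex, being a sum of maxima of convex functions. Let $h=\|B-X_r\|_F$. For $0\preceq Q\preceq I$, Lemma 1(b) gives

$$\|X_rQ\|_\alpha^2\le\|X_rQ\|_F^2\le2\|BQ\|_F^2+2h^2.$$

The same holds for the transposes, so $\Phi_B(X_r)\le4h^2$.

Next take $Q=P_{\mathcal V^\perp}$ and $Q=P_{\mathcal U^\perp}$ in the two maxima of (9). Both $\|BP_{\mathcal V^\perp}\|_F$ and $\|B^\top P_{\mathcal U^\perp}\|_F$ are at most $h$, so

$$\|ZP_{\mathcal V^\perp}\|_\alpha^2+\|Z^\top P_{\mathcal U^\perp}\|_\beta^2\le\Phi_B(Z)+4h^2.$$

Thus (15) holds with $\Delta=8h^2\le16\|B-X\|_F^2+16\|N\|_F^2$.

Put $\mathcal E_k=\|\hat X_k-X\|_F^2$. With $B=\hat X_k$, inequality (16) becomes

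$$(1-2\lambda)(\mathcal E_{k+1}-\mathcal O)\le16\lambda(\mathcal E_k-\mathcal O).$$

Since $16\lambda/(1-2\lambda)\le\varepsilon/2$, the theorem follows by induction. ∎

**Inexact solutions.** Suppose that $\hat X$ minimizes (6) only up to an additive error $\tau$. Taking $t=\lambda$ instead of $t\downarrow0$ in Lemma 5 replaces $\|H\|_\Omega^2$ in (17) by $(1-\lambda)\|H\|_\Omega^2$ and adds $\tau/\lambda$ on the right. The final bounds gain a term $O(\tau/\varepsilon)$, and only the absolute constants multiplying $\varepsilon$ change.

## Appendix D. Proof of Lemma 4

**Step 1: factorization.** Let $T=\{Z:P_{\mathcal U^\perp}ZP_{\mathcal V^\perp}=0\}$. The projection of $e_ie_j^\top$ onto $T$ has squared norm at most $\|P_{\mathcal U}e_i\|_2^2+\|P_{\mathcal V}e_j\|_2^2$. Hence

$$|F_{ij}|\le b_{ij}\|F\|_F\qquad\text{for all }F\in T. \tag{18}$$

Write $H=F_*+W$ with $W=P_{\mathcal U^\perp}HP_{\mathcal V^\perp}$. Then $F_*\in T$ and $\|F_*\|_F\le1$. Since $W=HP_{\mathcal V^\perp}-P_{\mathcal U}HP_{\mathcal V^\perp}$, Lemma 1(b) gives

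$$\|W\|_\alpha\le\|HP_{\mathcal V^\perp}\|_\alpha+\|H\|_F\le\sqrt2.$$

Likewise $\|W^\top\|_\beta\le\sqrt2$. By Lemma 1(a), there are $S,S'\succeq0$ of trace at most $2$, and vectors $x_i,x'_j$ of norm at most $1$, such that

$$W_{ij}=\sqrt{\alpha_i}\,\langle x_i,S^{1/2}e_j\rangle=\sqrt{\beta_j}\,\langle S'^{1/2}e_i,x'_j\rangle. \tag{19}$$

In particular, $|H_{ij}|\le(1+\sqrt2)b_{ij}\le3b_{ij}$.

Treat the $n$ rows and $n$ columns as $2n$ distinct vertices. Put $c_i=(S'_{ii})^{1/2}$ for a row and $c_j=S_{jj}^{1/2}$ for a column. For each vertex $v$, let $a_v$ be the smallest integer power of two that is at least $\max\{c_v,n^{-1/2}\}$. Then

$$\sum_va_v^2\le4(4+2)=24.$$

Every $a_v$ belongs to the set $\mathcal A$ of powers of two in $[n^{-1/2},2]$, and $|\mathcal A|\le n+1$.

Consider the two families $(x_i,\ S^{1/2}e_j/a_j)$ and $(S'^{1/2}e_i/a_i,\ x'_j)$. Each assigns a vector of norm at most $1$ to every vertex. Let $K_*\in\mathbb R^{2n\times2n}$ be the average of their Gram matrices. Then $K_*\succeq0$ and its diagonal entries are at most $1$. By (19), for a row $i$ and a column $j$,

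$$W_{ij}=\omega_{ij}(K_*)_{ij},\qquad\omega_{ij}=2\Big(\frac1{\sqrt{\alpha_i}\,a_j}+\frac1{\sqrt{\beta_j}\,a_i}\Big)^{-1}\le2b_{ij}\min\{a_i,a_j\}. \tag{20}$$

**Step 2: a convex potential of bounded range.** Let $\Pi$ be the set of tuples $\pi=(F,(K^a)_{a\in\mathcal A})$ satisfying

$$F\in T,\qquad\|F\|_F\le1,\qquad K^a\succeq0,\qquad K^a_{vv}\le1,\qquad\sum_{a\in\mathcal A}a^2\operatorname{Tr}K^a\le32.$$

This set is compact and convex, and it does not depend on $H$.

Let $K_*^a$ be $K_*$ with the rows and columns of the vertices with $a_v<a$ set to zero. Then $\pi_*=(F_*,(K_*^a)_a)$ lies in $\Pi$, because

$$\sum_aa^2\operatorname{Tr}K_*^a\le\sum_v\sum_{a\le a_v}a^2\le\tfrac43\cdot24=32.$$

Call the linear functionals $\pi\mapsto F_{ij}/b_{ij}$ and $\pi\mapsto aK^a_{ij}$ *tests*, where $i$ is a row, $j$ is a column and $a\in\mathcal A$. Define

$$\Psi(\pi)=\|F\|_F^2-8\sum_{a\in\mathcal A}a^2\log\det(I+K^a).$$

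Since $0\le\log\det(I+K)\le\operatorname{Tr}K$ for $K\succeq0$, we have $-256\le\Psi\le1$ on $\Pi$.

We claim that $\Psi-\phi^2$ is convex on $\Pi$ for every test $\phi$. Each summand of $\Psi$ is convex, so it suffices to examine the summand that shares its variable with $\phi$. For $\phi=F_{ij}/b_{ij}$, the claim follows from (18).

For $\phi=aK^a_{ij}$, put $L=I+K^a$. The second derivative of $-\log\det L$ in a symmetric direction $R$ is

$$\|L^{-1/2}RL^{-1/2}\|_F^2\ge\frac{R_{ij}^2}{L_{ii}L_{jj}}\ge\frac{R_{ij}^2}4.$$

After multiplication by $8a^2$, this is at least $2a^2R_{ij}^2$, the second derivative of $\phi^2$. The claim follows.

Consequently, if $\hat\pi$ minimizes $\Psi$ on a convex set $\mathcal C\subset\Pi$, then

$$\Psi(\pi)\ge\Psi(\hat\pi)+\phi(\pi-\hat\pi)^2\qquad\text{for all }\pi\in\mathcal C\text{ and all tests }\phi. \tag{21}$$

**Step 3: encoding.** Fix a rule that selects a minimizer of $\Psi$ on each nonempty compact convex subset of $\Pi$. We maintain such a set $\mathcal C$ containing $\pi_*$, initially $\Pi$, together with its selected minimizer $\hat\pi$. Stage $k=0,1,\dots$ has tolerance $\tau_k=\gamma2^{-k}$ and proceeds as follows.

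1. For each vertex with $a_v\ge\tau_k$ that has not yet been announced, write the letter $(v,a_v)$.
2. While some test $\phi$ and sign $s$ satisfy $s\phi(\pi_*-\hat\pi)>\tau_k$, write the letter $(\phi,s)$. Replace $\mathcal C$ by $\mathcal C\cap\{\pi:s\phi(\pi-\hat\pi)\ge\tau_k\}$, and then update $\hat\pi$.
3. Write an end-of-stage letter.

Every cut retains $\pi_*$. By (21), every cut in stage $k$ raises $\Psi(\hat\pi)$ by at least $\tau_k^2$. So each stage ends, and the numbers $m_k$ of cuts satisfy

$$\sum_km_k\tau_k^2\le257. \tag{22}$$

Let $w_k$ be everything written through stage $k$. The alphabet has at most $2n(n+1)+2n^2(n+2)+1\le n^6$ letters, and

$$|w_k|=(k+1)+\#\{v:a_v\ge\tau_k\}+\sum_{l\le k}m_l.$$

Summing geometric series and using (22), we find

$$\sum_k\tau_k^2|w_k|\le\tfrac{16}9\gamma^2+\tfrac43\cdot24+\tfrac43\cdot257\le400.$$

This is the last inequality in (13).

**Step 4: decoding.** From $w_k$ alone, the decoder can repeat all the cuts. It therefore knows the minimizer $\hat\pi=(\hat F,(\hat K^a)_a)$ at the end of stage $k$. It also knows every $a_v$ that is at least $\tau_k$.

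If both $i$ and $j$ have been announced, the decoder puts $a=\min\{a_i,a_j\}$ and sets

$$H^k_{ij}=\hat F_{ij}+\omega_{ij}\hat K^a_{ij}.$$

Otherwise it sets $H^k_{ij}=\hat F_{ij}$. It obtains $H^0,\dots,H^{k-1}$ in the same way from the prefixes of $w_k$.

At the end of stage $k$, every test satisfies $|\phi(\pi_*-\hat\pi)|\le\tau_k$. In particular, $|(F_*-\hat F)_{ij}|\le\tau_kb_{ij}$. If both vertices have been announced, then $(K_*^a)_{ij}=(K_*)_{ij}$, and (20) gives

$$|W_{ij}-\omega_{ij}\hat K^a_{ij}|\le2b_{ij}\,a\,|(K_*^a-\hat K^a)_{ij}|\le2\tau_kb_{ij}.$$

Otherwise $\min\{a_i,a_j\}<\tau_k$, and (20) gives $|W_{ij}|\le2\tau_kb_{ij}$. In both cases $|H_{ij}-H^k_{ij}|\le3\tau_kb_{ij}$, which completes (13). ∎
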